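# A polynomial-time approximation scheme for minimum norm convex interpolation of scattered data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let strictly convex scattered data with rational coordinates be given in a rational convex polytope $D\subset R^d$, where $d\ge2$ is fixed. We look for a convex interpolant whose Hessian has the least $L_p(D)$-norm, $d\le p\le\infty$. For $d=p=2$ this is the convex surface of least bending energy. We prove that an explicit space of $C^2$ splines, of dimension polynomial in $1/\varepsilon$ and in the bit length of the input, contains a convex interpolant whose norm is within a factor $1+\varepsilon$ of the minimum. For each fixed rational or infinite $p\ge d$, such an interpolant can be computed in polynomial time. Convexity and interpolation hold exactly. The sites may be arbitrarily spaced and may lie on the boundary of $D$, and $D$ may be arbitrarily thin.

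KEY WORDS: convex interpolation; scattered data; bending energy; splines; computational complexity

## 1. INTRODUCTION

When scattered data come from a convex function, one wants an interpolant that is convex and bends as little as possible. Let $V_1,\dots,V_n$ be points of a convex polytope $D\subset R^d$ and let $z_1,\dots,z_n$ be real numbers. The problem is to minimize the $L_p(D)$-norm of the Hessian over all convex functions $F$ with $F(V_i)=z_i$.

For $d=2$, minimum norm networks provide a tractable substitute. Nielson [1] minimized the norm of the second derivative along the edges of a triangulation. Andersson *et al.* [2] added the requirement of convexity along the edges. Vlachkova [3] analysed a Newton-type algorithm for these networks for $1<p<\infty$, and studied the case $p=\infty$ in Reference [4]. However, a surface blended from an edge convex network need not be convex, and the norm that is minimized is not the norm of the surface.

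For the surface problem, smooth convex interpolants of strictly convex data are constructed in References [5, 6]. Lai [7] minimizes the energy over cubic splines satisfying sufficient conditions for convexity. Convergent discretizations of variational problems with a convexity constraint are given in References [8–10], and Reference [11] shows that some natural discretizations do not converge. For $p=\infty$, with the spectral norm and on the whole of $R^d$, the problem reduces to finitely many inequalities [12, 13]. These inequalities cease to be necessary on convex subdomains [14]. Without the convexity constraint, there are algorithms that approximate the least $C^m$-norm within a factor $1+\varepsilon$ [15] and the least Sobolev norm within a constant factor [16]. We know of no earlier method that computes the least bending energy of a convex interpolant to a prescribed relative accuracy in polynomial time.

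A small example shows the difficulty. Take the values of $|x|+\tau(x^2+y^2)$, $\tau>0$, at the integer points of $D=[-2,2]^2$. For any convex interpolant $F$, the function $F-|x|$ is convex on each half $\pm x\ge0$ of $D$. It is at most $8\tau$ at the corners of that half and is positive at its centre. Hence $\big|F-|x|\big|\le8\tau$ on $D$, and the surface has a ridge of width $O(\tau)$. This width can be exponentially small in the length of the input, so uniform refinement is too expensive. In general the ridges depend on the unknown solution. Moreover, the Hessian may be almost singular, so that a very small approximation error destroys convexity.

In this paper we show that, for strictly convex rational data, fixed $d\ge2$ and $d\le p\le\infty$, an explicit spline space of polynomial dimension contains a convex interpolant that is optimal within a factor $1+\varepsilon$ (Theorem 4.1). For fixed rational or infinite $p$ in this range, we obtain a fully polynomial-time approximation scheme (Theorem 4.2). The comparison is with *all* convex interpolants on $D$. The main step is a regularity theorem: some nearly optimal convex function is very smooth on a scale determined by the sites and the domain alone.

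The proof uses several classical ideas. These are Macbeath regions [17], slowly varying metrics [18], geometric meshes combined with high degrees [19], the linear behaviour of the fibres of a polyhedron over a chamber [20], and the largest and smallest convex interpolants [21].

The paper is organized as follows. Section 2 states the problem and defines the spline space. Section 3 proves the regularity theorem. Section 4 contains the algorithm and the main results, and Section 5 discusses their limits.

## 2. NOTATION AND RELATED RESULTS

Fix $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the volume of a set. The Hessian of $F$ is $F''$, and

$$F''[e]:=e^{\mathrm T}F''e,\qquad \Delta_hF(x):=F(x+h)+F(x-h)-2F(x).$$

The norm of $L_p(D)$ is $\|\cdot\|_p$. Throughout, $d\le p\le\infty$. The *sites* $V_i\in D$ are distinct and do not lie in a hyperplane. We number them so that $V_1,\dots,V_{d+1}$ are affinely independent.

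**Definition 2.1.** *The data are strictly convex if for every $i$ there is an affine function $P_i$ with $P_i(V_i)=z_i$ and $P_i(V_j)<z_j$ for $j\ne i$.*

We assume this from now on. For convex $D$, it follows from the strict convexity assumed in Reference [3]. Let $\mathcal C_p$ be the set of convex functions in $C(D)\cap W^{2,p}(\operatorname{int}D)$ that interpolate the data. Our extremal problem is

$$\mathcal E_p:=\inf_{F\in\mathcal C_p}\|F''\|_p .$$

The sites, the values $z_i$ and the vertices of $D$ are rational, with total bit length $b$. Let $0<\varepsilon<1$ and $N:=b+\lceil1/\varepsilon\rceil$. We may assume that $1/\varepsilon$ is an integer. The letters $c,C$ denote positive constants depending only on $d$, and $\mathrm{poly}$ denotes a quantity of the form $N^C$. Their values may change from line to line. Each parameter below depends only on parameters fixed before it.

By Cramer's rule, $D$ contains a ball of radius $2^{-\mathrm{poly}}$. It also lies in the ball of radius $2^{\mathrm{poly}}$ about the origin. An affine change of variables places $D$ between concentric balls of radii $1$ and $d$. The Sobolev–Poincaré inequality therefore gives the Hölder estimate

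$$\|u\|_{C^{1/2}(D)}\le2^{\mathrm{poly}}\Big(\|u''\|_p+\max_{i\le d+1}|u(V_i)|\Big).\tag{2.1}$$

If an affine function interpolates the data, it solves the problem. We exclude this case until Section 4. Subtracting the affine interpolant at $V_1,\dots,V_{d+1}$ and using (2.1), we then get $\mathcal E_p\ge2^{-\mathrm{poly}}$.

To *correct* a function $u$ means to add to it the polynomial

$$\sum_i\big(z_i-u(V_i)\big)\prod_{j\ne i}\frac{|x-V_j|^2}{|V_i-V_j|^2}.$$

The result interpolates the data. The added polynomial has degree less than $2n$, and its $C^2(D)$-norm is at most $2^{\mathrm{poly}}\max_i|z_i-u(V_i)|$.

**Lemma 2.1.** *We have $\mathcal E_p\le2^{\mathrm{poly}}$. There are $\mu=2^{-\mathrm{poly}}$ and an interpolant $F\in C^\infty(D)$ such that*

$$\mu I\le F''\le\mu^{-1}I,\qquad|\nabla F|\le\mu^{-1},\qquad\|F''\|_p\le(1+\varepsilon)\mathcal E_p .$$

*Proof*

The functions $P_i$ solve rational linear inequalities, so their coefficients can be chosen of polynomial bit length. For some $\kappa=2^{-\mathrm{poly}}$, the quadratics $Q_i=P_i+\kappa|x-V_i|^2$ then satisfy $Q_i(V_j)\le z_j$ for all $j$. For $0<t<1$, the function $t\log\sum_i\exp(Q_i/t)$ misses the data by at most $t\log n$. Its Hessian on $D$ lies between $2\kappa I$ and $2^{\mathrm{poly}}t^{-1}I$. Take $t=2^{-\mathrm{poly}}$ small enough and correct. This gives an interpolant $Q$ with $\kappa I\le Q''\le2^{\mathrm{poly}}I$, and proves the first assertion.

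Choose $F_0\in\mathcal C_p$ with $\|F_0''\|_p\le(1+\varepsilon/3)\mathcal E_p$. Let $\phi$ be a standard smooth probability density on a ball of radius $2^{-\mathrm{poly}}$ in the interior of $D$. For $0<\nu<1$ put

$$F_1(x)=\int F_0\big((1-\nu)x+\nu y\big)\phi(y)\,dy .$$

This function is smooth and convex, and $\|F_1''\|_p\le(1-\nu)^{2-d/p}\|F_0''\|_p\le\|F_0''\|_p$. By (2.1), $|F_1-F_0|\le2^{\mathrm{poly}}\nu^{1/2}$ and $\|F_1\|_{C^2(D)}\le2^{\mathrm{poly}}\nu^{-2}$.

Fix $\alpha=2^{-\mathrm{poly}}$ with $\alpha\|Q''\|_p\le\varepsilon\mathcal E_p/3$. For sufficiently small $\nu=2^{-\mathrm{poly}}$, correcting $(1-\alpha)F_1+\alpha Q$ gives the required $F$. ■

Next we define the mesh. Let $\Gamma\subset R^{d+1}$ consist of the vectors $(V,1)$, where $V$ is a site or a vertex of $D$, and the vectors $(\pm e_j,0)$, where $e_1,\dots,e_d$ is the standard basis. Each hyperplane of $R^{d+1}$ spanned by vectors of $\Gamma$, other than $x_{d+1}=0$, meets $x_{d+1}=1$ in a hyperplane of $R^d$. Write these hyperplanes as

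$$a_l(x)=0,\qquad l=1,\dots,A,$$

where the affine functions $a_l$ have integer coefficients of polynomial bit length. We have $A\le\mathrm{poly}$. For $d=2$ these are the lines through two of the points $V$, together with the horizontal and vertical lines through each of them.

For $x\in D$ put

$$\mathcal M(x):=\{h:\ |a_l(x+h)-a_l(x)|\le|a_l(x)|,\ \ l=1,\dots,A\}.$$

This set is convex and symmetric. Since the facets of $D$ lie in the hyperplanes $a_l=0$, we have $x+\mathcal M(x)\subset D$.

**Lemma 2.2.** *Let $h\in\mathcal M(x)$ and $(x,1)=\sum_{\gamma\in\Gamma}\lambda_\gamma\gamma$ with all $\lambda_\gamma\ge0$. Then $(h,0)=\sum\lambda'_\gamma\gamma$ for some coefficients with $|\lambda'_\gamma|\le\lambda_\gamma$.*

*Proof*

The non-negative representations $\lambda$ of $(x,1)$ form a polyhedron. Each of its points is a convex combination of vertices plus a non-negative vector. It is thus enough to treat a vertex $\lambda$. Its support is linearly independent, so we can extend it to a basis of $R^{d+1}$ contained in $\Gamma$. Each coordinate of $(y,1)$ in this basis is a constant or a multiple of some $a_l(y)$. Hence the coordinates of $(h,0)$ in this basis satisfy the required inequalities. ■

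**Definition 2.2.** *For an integer $k\ge2$, the knots are the numbers*

$$\pm2^{-k}(1+k^{-2})^j,\qquad j=0,\dots,2k^3 .$$

*The hyperplanes $a_l=t$, where $t$ is a knot, divide $D$ into convex cells. This partition is $T_k$. The space $\mathcal S_k$ consists of the functions in $C^2(D)$ that are polynomials of degree at most $k$ on every cell.*

There are at most $C(Ak^3)^d$ cells. We always take $k$ so large that $|a_l|\le2^{k-1}$ on $D$. A *patch* is a set $\{x\in D: a_l(x)\in I_l\text{ for all }l\}$, where each $I_l$ is a union of four consecutive closed knot intervals. Patches are convex, and every cell lies in a patch.

We use Hoffman's error bound in the following form (see Reference [22], Section 10.4). Consider a consistent system of linear inequalities in $d$ variables with an integer matrix and arbitrary right-hand sides. A vector that violates each inequality by at most $t$ is within distance $C\Delta t$ of a solution, where $\Delta$ is the largest absolute value of a minor of the matrix.

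If $x,x',y$ lie in one patch, then $|a_l(x)-a_l(x')|\le Ck^{-2}|a_l(y)|+C2^{-k}$ for all $l$. Hoffman's bound gives

$$x-x'\in Ck^{-2}\mathcal M(y)+\{u:|u|\le2^{\mathrm{poly}-k}\},\tag{2.2}$$

where $\mathrm{poly}$ does not depend on $k$.

## 3. REGULARITY OF NEARLY OPTIMAL INTERPOLANTS

Fix $F$ and $\mu$ from Lemma 2.1. Fix $\eta=2^{-\mathrm{poly}}$ so small that correcting errors of size at most $3\eta$ changes a Hessian by at most $\mu/32$ pointwise and by at most $\varepsilon\mathcal E_p$ in $L_p(D)$.

We shall smooth $F$ on a scale that depends on the point and on the direction. This damages convexity slightly, and we repair the damage by mixing in a second convex function. Both the scale and the second function come from a convex majorant $U$ of $F$, which we construct first.

For $a\in D$ let $\ell_a$ be the tangent affine function of $F$ at $a$. Define on $R^d$

$$m:=\sup_{a\in D}\ell_a,\qquad L(y):=\min\Big\{\sum\lambda_iz_i:\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_iV_i=y\Big\},$$

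with $L=+\infty$ outside the convex hull of the sites. Both functions are convex and $m\le L$. The function $m$ is $\mu^{-1}$-Lipschitz and equals $F$ on $D$. For $\rho\ge0$ put

$$\bar m(y,\rho):=\max_{|u|\le1}\tfrac12\big(m(y+\rho u)+m(y-\rho u)\big).$$

This function is continuous, jointly convex and non-decreasing in $\rho$. Call a triple $(y,v,t)\in R^d\times R^d\times R$ *admissible* if

$$t\ge L(y)\quad\text{and}\quad t\ge\bar m(y,|v-y|).$$

The admissible triples form a convex set. Therefore, for $1/2\le s\le1$, the function

$$L_s(x):=\inf\big\{(1-s)t+s\,m(v):\ (y,v,t)\text{ admissible},\ (1-s)y+sv=x\big\}$$

is convex. Since $t\ge m(y)$, we have $L_s\ge m$. Taking $y=v=x$ gives $L_s\le L$. Taking $y=V_1$ gives $L_s(x)\le2^{\mathrm{poly}}(1+|x|)$ and $L_1=m$.

Choose an integer $K=\mathrm{poly}$ such that

$$4^{-K}(L_{1/2}-\ell_x)(x+h)\le\eta\qquad\text{for }x\in D,\ |h|\le\operatorname{diam}D.\tag{3.1}$$

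Let $s_j=1-j/(2K)$. Let $w_j=\frac34\,4^{-j}$ for $0\le j<K$, and $w_K=4^{-K}$. These weights sum to one and satisfy $w_j\le4w_{j+1}$. Define

$$U:=\eta+\sum_{j=0}^Kw_jL_{s_j},\qquad\delta:=U-m .$$

Then $\delta\ge\eta$ everywhere, $\delta=\eta$ at the sites, and $\delta\le2^{\mathrm{poly}}$ on $D$. For $x\in R^d$ let

$$\Omega(x):=\{h:\ \Delta_hU(x)\le\delta(x)/2\}.$$

This is a closed, convex, symmetric neighbourhood of the origin. It is bounded, because $\Delta_hU\ge\frac34\Delta_hm$ and $\nabla F(D)$ has interior points. Let $\|\cdot\|_x$ be the norm with unit ball $\Omega(x)$.

We shall use two facts about a convex function $H$. First, $\Delta_{\theta h}H\le\theta\Delta_hH$ for $0\le\theta\le1$. Second, $0\le(H-P)(x+h)\le\Delta_hH(x)$ if the affine function $P$ supports $H$ at $x$.

The next lemma is the key estimate. It says that $\Omega(x)$ is large in two different senses.

**Lemma 3.1.** *For $x\in D$ put*

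$$\Lambda(x):=\sup_{a\in D}\frac{|\nabla F(a)-\nabla F(x)|^2}{F(x)-\ell_a(x)+\delta(x)} .$$

*Then*

(i) $\|h\|_x\le CK$ *for $h\in\mathcal M(x)$;*

(ii) $\delta(x)\|h\|_x^2\le CK^2\Lambda(x)|h|^2$ *for all $h$. In particular, $\|h\|_x\le2^{\mathrm{poly}}|h|$.*

*Proof*

Subtracting an affine function from $F$ and from the data subtracts it from $m$, $L$, $L_s$ and $U$. We may thus assume $\ell_x=0$. All these functions and all $z_i$ are then non-negative, and $U(x)=\delta(x)$. It suffices to prove

$$U(x+h)\le27\delta(x)\qquad\text{if }\ h\in\frac{\mathcal M(x)}{8K}\ \text{ or }\ |h|^2\le\frac{\delta(x)}{K^2\Lambda(x)}.\tag{3.2}$$

Indeed, such $h$ then satisfy $\Delta_hU(x)\le54\delta(x)$, and hence $\|h\|_x\le108$.

Put $\theta=1/(2K)$ and

$$r:=\inf\{\rho>0:\ \bar m(y,\rho)>L(y)\text{ for some }y\text{ with }|y-x|\le\rho\}.$$

Since $F$ is strictly convex, the choice $y=V_1$ shows that $r\le\operatorname{diam}D$. We claim that

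$$L_{s_j}(x+h)\le3L_{s_{j+1}}(x)\qquad\text{if }\ 0\le j<K\ \text{ and either }\ |h|\le\theta r\ \text{ or }\ h\in\tfrac\theta4\mathcal M(x).\tag{3.3}$$

Write $s=s_{j+1}$ and $s'=s_j=s+\theta$. Let $(y,v,t)$ be admissible with $(1-s)y+sv=x$. Put

$$\zeta=(1-s)t+s\,m(v),\qquad\rho=\max(|v-y|,r).$$

Note that $\theta t\le\zeta$. We also have $\bar m(y,\rho)\le t$. This is clear if $|v-y|\ge r$. Otherwise $|x-y|<r$, and the definition of $r$ together with continuity gives $\bar m(y,r)\le L(y)\le t$.

Let $|u|\le\rho$, so that $m(y+u)\le2t$. The point $v'=(sv+\theta(y+u))/s'$ satisfies $|v'-y|\le\rho$. Thus $(y,v',t)$ is admissible, and $(1-s')y+s'v'=x+\theta u$. Consequently

$$L_{s'}(x+\theta u)\le(1-s')t+s\,m(v)+\theta\,m(y+u)\le\zeta+\theta t\le2\zeta .\tag{3.4}$$

Taking the infimum over the triples proves (3.3) for $|h|\le\theta r$.

Now let $h=\theta g/4$ with $g\in\mathcal M(x)$. Write $y$ as a convex combination of the sites that attains $L(y)$. Write $x-y$ as a non-negative combination of the vectors $\pm e_1,\dots,\pm e_d$, using one sign for each coordinate. Together these give a non-negative representation of $(x,1)$. By Lemma 2.2, $(x+g,1)$ has a non-negative representation in which each coefficient is at most doubled. Hence

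$$x+g=y'+u',\qquad L(y')\le2L(y)\le2t,\qquad|u'|\le2|x-y|\le2\rho .$$

With $u=u'/(4-\theta)$ we have $|u|\le\rho$ and

$$x+h=(1-\theta/4)(x+\theta u)+(\theta/4)y' .$$

Convexity, (3.4) and $L_{s'}\le L$ give $L_{s'}(x+h)\le2\zeta+\theta t/2\le3\zeta$. This completes the proof of (3.3).

For the vectors $h$ in (3.3), summation with the weights $w_j$ and (3.1) yield

$$U(x+h)\le\eta+12\big(U(x)-\eta\big)+\eta\le12\delta(x).$$

It remains to prove (3.2) when $|h|>\theta r$ and $|h|^2\le\delta(x)/(K^2\Lambda(x))$. Put $\rho=|h|/\theta>r$. There is a point $y$ with $|y-x|\le\rho$ and $\bar m(y,\rho)>L(y)$. By the definition of $\Lambda$,

$$m(x+u)\le\sup_{\beta\ge0}\Big(|u|\sqrt{\Lambda(x)(\beta+\delta(x))}-\beta\Big)\le\delta(x)+\tfrac14\Lambda(x)|u|^2 .$$

The right-hand side is at most $26\delta(x)$ for $|u|\le5\rho$. For $1/2\le s\le1$, take $v=y+(x+h-y)/s$ and $t=\bar m(y,4\rho)$. Since $|v-y|\le4\rho$, the triple $(y,v,t)$ is admissible. Both $t$ and $m(v)$ are at most $26\delta(x)$. Hence $L_s(x+h)\le26\delta(x)$, and (3.2) follows. ■

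**Lemma 3.2.** *Let $x\in R^d$ and let the affine function $P$ support $m$ at $x$.*

(i) *If $\|h\|_x\le1$, then $0\le(m-P)(x+h)\le\delta(x)\|h\|_x$ and $(U-P)(x+h)\le3\delta(x)$.*

(ii) *If $H$ is convex and $m\le H\le U$, then $H-P$ is $6\delta(x)$-Lipschitz on $x+\Omega(x)/2$ with respect to $\|\cdot\|_x$.*

(iii) *If $\|y-x\|_x\le1/64$, then $\frac12\delta(x)\le\delta(y)\le2\delta(x)$ and $\frac18\|\cdot\|_x\le\|\cdot\|_y\le8\|\cdot\|_x$.*

*Proof*

Let $P'$ support $U$ at $x$ and let $\|h\|_x\le1$. Then

$$0\le(U-P')(x+h)\le\Delta_hU(x)\le\tfrac12\delta(x)\|h\|_x.\tag{3.5}$$

The bound for $m-P$ follows from $\Delta_hm\le\frac43\Delta_hU$. The affine function $P'-P$ equals $\delta(x)$ at $x$ and is at least $-\delta(x)/2$ on $x+\Omega(x)$. Its linear part is therefore bounded in modulus by $\frac32\delta(x)\|h\|_x$. This proves (i) and also gives

$$|\delta(x+h)-\delta(x)|\le3\delta(x)\|h\|_x .$$

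Assertion (ii) follows from convexity, since $0\le H-P\le3\delta(x)$ on $x+\Omega(x)$.

If $\|h\|_x\le1/8$ and $\|e\|_x\le1/8$, then (3.5) gives $\Delta_eU(x+h)\le\delta(x)/4\le\delta(x+h)/2$. Hence $\|\cdot\|_{x+h}\le8\|\cdot\|_x$. If $\|y-x\|_x\le1/64$, it follows that $\|y-x\|_y\le1/8$, and we can exchange $x$ and $y$. This proves (iii). ■

Choose a maximal family $x_1,\dots,x_J\in D$ such that $\|x_i-x_j\|_{x_i}\ge2^{-12}$ whenever $i\ne j$. By Lemma 3.1 and (2.2), there is $k_0=\mathrm{poly}$ such that no cell of $T_{k_0}$ contains two points of such a family. Thus

$$J\le\mathrm{poly}.$$

Write $\Omega_i=\Omega(x_i)$ and

$$B_i:=x_i+2^{-7}\Omega_i,\qquad D_i:=B_i\cap D .$$

By maximality and Lemma 3.2(iii), the sets $x_i+2^{-9}\Omega_i$ cover $D$. Every point $x$ belongs to at most $C$ of the sets $B_i$. Indeed, the corresponding centres lie in $x+\Omega(x)/16$ and are $2^{-15}$-separated in the norm $\|\cdot\|_x$.

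Put

$$\Theta_i:=\delta(x_i)\max_{|e|=1}\|e\|_{x_i}^2,\qquad\Theta:=\sum_i\Theta_i1_{D_i}.$$

By Lemma 3.2(iii),

$$\delta(x)\|e\|_x^2\le C\,\Theta(x)|e|^2,\qquad x\in D.\tag{3.6}$$

The smoothing errors in the Hessian will be small multiples of the left-hand side. The next lemma controls their cost.

**Lemma 3.3.** $\|\Theta\|_p\le\mathrm{poly}\cdot\mathcal E_p$.

*Proof*

By Lemma 3.1(ii) and the bound for $J$, it suffices to show that

$$\Lambda(x_i)\le\mathrm{poly}\cdot|D_i|^{-1/p}\mathcal E_p.\tag{3.7}$$

Fix $a\in D$ and put $\beta=F(x_i)-\ell_a(x_i)+\delta(x_i)$. For $y\in D_i$ let $y_t=a+t(y-a)$. Since $m-\ell_a\ge0$ on $R^d$, Taylor's formula gives

$$\int_0^1(1-t)F''(y_t)[y-a]\,dt=(m-\ell_a)(y)\le2(m-\ell_a)(x_i)+\Delta_{y-x_i}m(x_i)\le2\beta .$$

Also $\nabla F(y)-\nabla F(a)=\int_0^1F''(y_t)(y-a)\,dt$. Since $F''$ is positive semidefinite, $|F''e|^2\le|F''|\,F''[e]$. The Cauchy–Schwarz inequality on $[\nu,1-\nu]$ therefore yields

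$$|\nabla F(y)-\nabla F(a)|^2\le4\beta\int_\nu^{1-\nu}\frac{|F''(y_t)|}{1-t}\,dt+8\big(\nu\mu^{-1}\operatorname{diam}D\big)^2 .$$

Choose $\nu=2^{-\mathrm{poly}}$ so that the last term is at most $\eta|D|^{-1/p}\mathcal E_p$, and hence at most $\beta|D_i|^{-1/p}\mathcal E_p$. By Hölder's inequality and $p\ge d$, the mean of $|F''(y_t)|$ over $y\in D_i$ is at most

$$(t^d|D_i|)^{-1/p}\|F''\|_p\le2t^{-1}|D_i|^{-1/p}\mathcal E_p .$$

The integral of $1/(t(1-t))$ over $[\nu,1-\nu]$ is at most $2\log(1/\nu)\le\mathrm{poly}$. Thus

$$\frac1{|D_i|}\int_{D_i}|\nabla F(y)-\nabla F(a)|^2\,dy\le\mathrm{poly}\cdot\beta\,|D_i|^{-1/p}\mathcal E_p .$$

The same bound holds with $\nabla F(x_i)$ in place of $\nabla F(a)$, because the choice $a=x_i$ gives the smallest $\beta$. The triangle inequality now gives (3.7). ■

Next we construct the function that will restore convexity.

**Lemma 3.4.** *There is a convex function $W$ on $R^d$ such that $m\le W\le U$ and, for every $i$ and $e$,*

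$$W''[e]\ge cJ^{-1}\delta(x_i)\|e\|_{x_i}^2$$

*in the sense of distributions in the interior of $x_i+\Omega_i/8$.*

*Proof*

Let $x=x_i$ and $\beta=\delta(x)/4$. Consider the compact convex set

$$\Xi=\{\xi:\ U(x+h)\ge U(x)-\beta+\xi\cdot h\ \text{ for all }h\}.$$

We show that if $\|h\|_x=1$, then $\xi\cdot h$ varies over $\Xi$ by at least $\beta$. Let $\xi_0\in\Xi$ be a subgradient of $U$ at $x$. Since $\Delta_hU(x)=2\beta$, we may assume, changing the sign of $h$ if necessary, that $U(x+h)-U(x)-\xi_0\cdot h\ge\beta$. Let $\xi_1$ be a subgradient at $x+h$, and put

$$\gamma=U(x)-U(x+h)+\xi_1\cdot h\ge0 .$$

Then $(\xi_1-\xi_0)\cdot h\ge\beta+\gamma$. A convex combination of the two supporting functions shows that $\xi=\xi_0+\frac\beta{\beta+\gamma}(\xi_1-\xi_0)$ belongs to $\Xi$. It satisfies $(\xi-\xi_0)\cdot h\ge\beta$, as required.

By Minkowski's inequality for the centroid, each supporting hyperplane of a convex body in $R^d$ is at a distance from the centroid of at least $1/(d+1)$ times the corresponding width. The centroid $\bar\xi$ of $\Xi$ therefore satisfies

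$$U(x+h)\ge U(x)-\beta+\bar\xi\cdot h+\frac\beta{d+1}\|h\|_x\qquad\text{for all }h .$$

By John's theorem there is a Euclidean norm with $|h|_*\le\|h\|_x\le\sqrt d\,|h|_*$. Define

$$Q_i(x+h)=U(x)-\beta+\bar\xi\cdot h+\frac\beta{d+1}\Big(\sqrt{1+|h|_*^2}-1\Big).$$

This function is convex, $Q_i\le U$, and $Q_i''[e]\ge c\,\delta(x)\|e\|_x^2$ on $x+\Omega_i$. The convex function $Q_i-\ell_x$ equals $\frac34\delta(x)$ at $x$ and is at most $3\delta(x)$ on $x+\Omega_i$. Hence it is at least $\frac38\delta(x)$ on $x+\Omega_i/8$. By Lemma 3.2(i), $Q_i>m$ there. We may take $W=J^{-1}\sum_i\max(m,Q_i)$. ■

We now define the smoothing. We use functions of Gevrey class two, whose derivatives of order $q$ are bounded by $C^{q+1}q!^2$. This class contains functions with compact support. It is closed under products and compositions, with constants depending only on the original constants (see Reference [18]).

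Fix a probability density $\phi$ of this class supported in the unit ball. Choose functions $0\le\chi_i\le1$ that equal one on $x_i+2^{-8}\Omega_i$, are supported in $B_i$, and satisfy the Gevrey bounds with respect to $\|\cdot\|_{x_i}$. They are obtained by mollifying indicator functions in coordinates given by John's theorem.

Let $Z_1,\dots,Z_J$ be independent random points. The law of $Z_i$ is an affine image of $\phi$ on the John ellipsoid of a set $Y_i$. We take

$$Y_i=D_i\ \text{ when smoothing }H=F,\qquad Y_i=B_i\ \text{ when smoothing }H=W .$$

For $\sigma>0$ and $x\in D$ put

$$\Psi(x):=x+\sigma\sum_j\chi_j(x)(Z_j-x),$$

$$H_\sigma(x):=\mathbb E\Big[H(\Psi(x))-\sigma\sum_j\chi_j(x)\,\nabla F(x_j)\cdot(Z_j-x)\Big].$$

In the case $H=F$, the point $\Psi(x)$ is a convex combination of points of $D$ if $\sigma\le c$. So $F_\sigma$ uses only values of $F$ on $D$.

**Lemma 3.5.** *Let $0<\sigma\le c$, $x\in D$, $e\in R^d$ and $\omega:=\delta(x)\|e\|_x^2$. Then*

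(i) $|H_\sigma(x)-H(x)|\le\delta(x)$ *for $H=F$ and $H=W$;*

(ii) $\frac\mu4|e|^2-C\sigma\omega\le F_\sigma''(x)[e]\le(1+\sqrt\sigma)\,\mathbb EF''(\Psi(x))[e]+C\sqrt\sigma\,\omega$;

(iii) $\|\mathbb E\,F''\circ\Psi\|_p\le(1+C\sigma)\|F''\|_p$;

(iv) $(c/J-C\sigma)\,\omega\le W_\sigma''(x)[e]\le C\omega/\sigma$;

(v) *for $H=F$ and $H=W$, all $q\ge2$ and all $u_1,\dots,u_q\in\mathcal M(x)+\{u:|u|\le2^{-\mathrm{poly}}\}$,*

$$|\partial_{u_1}\cdots\partial_{u_q}H_\sigma(x)|\le\delta(x)(CK/\sigma)^qq!^2 .$$

*Proof*

Near $x$, only the boundedly many indices $j$ with $x\in B_j$ contribute. For these, $\|x_j-x\|_x\le1/16$ and $\|Z_j-x\|_x\le1/8$. Therefore

$$\|\Psi(x)-x\|_x\le C\sigma,\quad\|\partial_e\Psi(x)-e\|_x\le C\sigma\|e\|_x,\quad\|\partial_e^2\Psi(x)\|_x\le C\sigma\|e\|_x^2.\tag{3.8}$$

Put $\tilde H=H-\ell_x$. For $x'$ near $x$,

$$H_\sigma(x')=\ell_x(x')+\mathbb E\tilde H(\Psi(x'))+\sigma\sum_j\chi_j(x')\big(\nabla F(x)-\nabla F(x_j)\big)\cdot(\mathbb EZ_j-x').\tag{3.9}$$

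The vector $\nabla F(x_j)$ is a subgradient of $m$ at $x_j$. By Lemma 3.2(ii), $|(\nabla F(x)-\nabla F(x_j))\cdot u|\le6\delta(x)\|u\|_x$ for all $u$. So the derivatives of order $q$ of the last term of (3.9) at $x$ are at most $\sigma\delta(x)C^{q+1}q!^2$ in the norm $\|\cdot\|_x$. Using (3.8) and the Lipschitz bound for $\tilde H$, we obtain (i) and

$$\big|H_\sigma''(x)[e]-\mathbb EH''(\Psi(x))[\partial_e\Psi(x)]\big|\le C\sigma\omega.\tag{3.10}$$

For $H=W$, calculations involving $H''$ are made for ordinary mollifications of $W$. These satisfy the same local Lipschitz and convexity bounds, and the resulting estimates pass to the limit.

Choose $i$ with $x\in x_i+2^{-9}\Omega_i$. Then $\chi_i=1$ near $x$. Hence $\Psi=\sigma Z_i+\Psi_0$ near $x$, where $\Psi_0$ is independent of $Z_i$. Let $|\cdot|_i$ be the Euclidean norm whose unit ball is a translate of the John ellipsoid of $Y_i$. In this norm, $Y_i$ has diameter at most $2d$. We have

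$$\|\cdot\|_x\le C|\cdot|_i,\qquad|Z_j-x|_i\le C\quad\text{if }x\in B_j.\tag{3.11}$$

The first inequality follows from $Y_i\subset B_i$. For the second, note that $\|Z_j-x_i\|_{x_i}\le2$. Thus $x_i+2^{-8}(Z_j-x_i)$ lies in $Y_i$, as do $x$ and $x_i$. Here we use the convexity of $D$ when $Y_i=D_i$.

For a fixed vector $u$, one integration by parts against the density of $Z_i$ and the Lipschitz bound for $\tilde H$ give

$$\mathbb EH''(\Psi(x))[u]\le C\sigma^{-1}\delta(x)|u|_i^2 .$$

Sum this over a basis that is orthonormal for $|\cdot|_i$. Since $H''$ is positive semidefinite, every random vector $g$ with $|g|_i\le C\|e\|_x$ then satisfies

$$\mathbb EH''(\Psi(x))[g]\le C\omega/\sigma.\tag{3.12}$$

For $H=W$, the norms $|\cdot|_i$ and $\|\cdot\|_x$ are equivalent with constants depending only on $d$. So (3.12) applies to $g=\partial_e\Psi(x)$. With (3.10), this gives the upper bound in (iv). The lower bound follows from (3.8), (3.10) and Lemma 3.4.

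For $H=F$, write $\partial_e\Psi(x)=\alpha e+\sigma g$, where

$$\alpha=1-\sigma\sum_j\chi_j(x)\in[3/4,1],\qquad g=\sum_j\partial_e\chi_j(x)(Z_j-x).$$

By (3.11), the estimate (3.12) applies to $g$. We have

$$\tfrac14F''[e]-\sigma^2F''[g]\le F''[\alpha e+\sigma g]\le(1+\sigma^{1/2})F''[e]+(1+\sigma^{-1/2})\sigma^2F''[g].$$

Evaluating at $\Psi(x)$, taking expectations and using (3.10) proves (ii).

By (3.8), the Jacobian determinant of $\Psi$ is at least $1-C\sigma$. The map is also injective on $D$. Indeed, if $\Psi(x)=\Psi(x')$, then (3.8) and Lemma 3.2(iii) give $\|x-x'\|_x\le C\sigma$. On the segment $[x,x']$, the map $\Psi-\mathrm{id}$ is then $C\sigma$-Lipschitz for $\|\cdot\|_x$, so $x=x'$. Since $\Psi(D)\subset D$, a change of variables and Minkowski's integral inequality prove (iii).

For (v), use coordinates in which $Z_i$ has density $\phi$. Then

$$\mathbb E\tilde H(\Psi(x'))=\mathbb E\int\tilde H(y)\,\sigma^{-d}\phi\Big(\frac{y-\Psi_0(x')}\sigma\Big)dy .$$

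By (3.11), the derivatives of $\Psi_0$ of order $q\ge1$ at $x$ are at most $C^qq!^2$ in these coordinates. On the support of the integrand, $0\le\tilde H\le3\delta(x)$. The composition rule for Gevrey functions and (3.9) give

$$|\partial_{u_1}\cdots\partial_{u_q}H_\sigma(x)|\le\delta(x)(C/\sigma)^qq!^2\,|u_1|_i\cdots|u_q|_i,\qquad q\ge2 .$$

If $u\in\mathcal M(x)$, then $x+cu/K\in D_i$ by Lemma 3.1(i), and so $|u|_i\le CK$. By Lemma 3.1(ii), $D_i$ contains $x_i+2^{-\mathrm{poly}}(D-x_i)$, and hence a ball of radius $2^{-\mathrm{poly}}$. Thus $|u|_i\le2^{\mathrm{poly}}|u|$ for all $u$. This proves (v). ■

We can now state the regularity theorem. The sets $\mathcal N(x)$ in it do not depend on the unknown function $F$.

**Theorem 3.1.** *Let the data be rational, strictly convex and not affine, and let $d\le p\le\infty$. There are $R=\mathrm{poly}$ and $G\in C^\infty(D)$ such that*

$$|G(V_i)-z_i|\le2\eta,\qquad G''\ge\tfrac\mu8I,\qquad\|G''\|_p\le(1+3\varepsilon)\mathcal E_p,$$

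*and*

$$|\partial_{u_1}\cdots\partial_{u_q}G(x)|\le2^Rq!^2\tag{3.13}$$

*for all $x\in D$, $q\ge2$ and $u_1,\dots,u_q\in\mathcal N(x):=R^{-1}\mathcal M(x)+\{u:|u|\le2^{-R}\}$.*

*Proof*

Take $\sigma_1=c/J$ with $c$ so small that Lemma 3.5(iv) gives $cJ^{-1}\omega\le W_{\sigma_1}''[e]\le CJ\omega$. For $0<\tau\le1/2$ put

$$G=(1-\tau)F_\sigma+\tau W_{\sigma_1}.$$

If $\sigma\le c\tau/J$, the second summand absorbs the negative term in Lemma 3.5(ii). Then $G''\ge\frac\mu8I$. By (3.6),

$$0\le G''\le(1+\sqrt\sigma)\,\mathbb EF''\circ\Psi+C(\sqrt\sigma+\tau J)\,\Theta I .$$

The Frobenius norm is monotone on positive semidefinite matrices. Lemmas 3.3 and 3.5(iii) therefore give

$$\|G''\|_p\le(1+\varepsilon)\mathcal E_p+(\sqrt\sigma+\tau)\,\mathrm{poly}\cdot\mathcal E_p,$$

where $\mathrm{poly}$ does not depend on $\sigma$ or $\tau$. Choose first $\tau=1/\mathrm{poly}$ and then $\sigma=1/\mathrm{poly}$, with $\sigma\le c\tau/J$, so that the last term is at most $2\varepsilon\mathcal E_p$.

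At a site we have $\delta=\eta$ and $0\le W-F\le\eta$. So Lemma 3.5(i) gives the first inequality of the theorem. Finally, (3.13) follows from Lemma 3.5(v) for sufficiently large $R=\mathrm{poly}$. ■

## 4. POLYNOMIAL-TIME ALGORITHM

The bound (3.13) allows us to approximate $G$ from $\mathcal S_k$ with an exponentially small error. Such an error is too small to destroy convexity, whatever the shape of the cells.

**Theorem 4.1.** *For every $d\ge2$ there is a constant $C$ with the following property. Let strictly convex rational data, with sites not in a hyperplane, be given in a rational convex polytope $D\subset R^d$. Let $b$ be the total bit length, and let $d\le p\le\infty$ and $0<\varepsilon<1$. For every $k\ge(b+\lceil1/\varepsilon\rceil)^C$, the space $\mathcal S_k$ contains a convex interpolant $S$ with*

$$\|S''\|_p\le(1+\varepsilon)\mathcal E_p .$$

*If the data are not affine, $S$ can be chosen with $S''\ge2^{-\mathrm{poly}}I$ on $D$.*

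*Proof*

Affine functions belong to $\mathcal S_k$, so we may assume that the data are not affine. Take $G$ from Theorem 3.1. In this proof $\mathrm{poly}$ does not depend on $k$.

Let $\beta_j$ be the normalized cubic B-splines on the knots of Definition 2.2. The products

$$\psi(x)=\prod_{l=1}^A\beta_{j_l}(a_l(x))$$

form a $C^2$ partition of unity on $D$. Each is piecewise polynomial of degree at most $3A$ on $T_k$ and vanishes outside a patch. At most $4^A$ of them are non-zero on any one cell. The knot intervals have length at least $2^{-k}k^{-2}$, so $\|\psi\|_{C^2(D)}\le2^{\mathrm{poly}}k^44^k$.

For each $\psi$ that is not identically zero on $D$, choose a point $x_\psi$ in its patch. Let $q=\lceil k/2\rceil$, and let $P_\psi$ be the Taylor polynomial of $G$ at $x_\psi$ of degree $q-1$.

Let $x$ lie in the same patch. For sufficiently large $k\ge\mathrm{poly}$, (2.2) gives

$$x-x_\psi\in\lambda\,\mathcal N(y)\quad\text{for all }y\in[x_\psi,x],\qquad\lambda=CRk^{-2},$$

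and also $q\lambda\le1/64$. A unit vector belongs to $2^R\mathcal N(y)$. By (3.13) and Taylor's formula, the partial derivatives of $G-P_\psi$ of order $j\le2$ at $x$ are bounded by

$$2^{3R}\frac{q!^2}{(q-j)!}\lambda^{q-j}\le2^{3R}q^2\lambda^{-2}(q\lambda)^q\le2^{3R}k^68^{-k}.$$

Consequently $S_0=\sum_\psi\psi P_\psi$ satisfies

$$\|S_0-G\|_{C^2(D)}\le2^{\mathrm{poly}}k^{10}2^{-k}.$$

For sufficiently large $k\ge\mathrm{poly}$ we thus have

$$|S_0-G|\le\eta,\qquad|S_0''-G''|\le\mu/32,\qquad\|S_0''-G''\|_p\le\varepsilon\mathcal E_p,$$

as well as $q-1+3A\le k$ and $2n\le k$. Correct $S_0$. By the choice of $\eta$, the resulting interpolant $S\in\mathcal S_k$ satisfies $S''\ge\frac\mu{16}I$ and $\|S''\|_p\le(1+5\varepsilon)\mathcal E_p$. It remains to replace $\varepsilon$ by $\varepsilon/5$. ■

Fix $k=\mathrm{poly}$ as in Theorem 4.1. For the computation, we replace the norm by a finite sum. Triangulate the cells of $T_k$ using their vertices. On a simplex $\Sigma$, the Markov and Nikolskii inequalities say that a polynomial $P$ of degree at most $k$ has Lipschitz constant at most

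$$Ck^{2+2d}\,|\Sigma|^{-1/p}\|P\|_{L_p(\Sigma)}$$

in barycentric coordinates. Subdivide each simplex uniformly into pieces of barycentric diameter $1/\mathrm{poly}$. Replace $S''$ on each piece by its value at the centroid, and let $\Phi(S)$ be the $L_p$-norm of this step function. With polynomially many pieces we obtain

$$(1-\varepsilon)\|S''\|_p\le\Phi(S)\le(1+\varepsilon)\|S''\|_p,\qquad S\in\mathcal S_k.\tag{4.1}$$

Choose powers of two $\mu_0=2^{-\mathrm{poly}}$ and $M_0=2^{\mathrm{poly}}$ such that $M_0\ge5\mathcal E_p+1$ and the spline of Theorem 4.1 satisfies $S''\ge2\mu_0I$. Like $k$, they can be chosen from $N$ and $d$ alone.

**Algorithm 4.1.**

*Step 1.* If an affine function interpolates the data, return it.

*Step 2.* Construct $T_k$. Represent a spline by its monomial coefficients on the cells. Solve the linear equations expressing $C^2$ continuity and interpolation, and use the free coefficients as coordinates for the interpolants $S\in\mathcal S_k$.

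*Step 3.* By the ellipsoid method, minimize $t$ with tolerance $\gamma=2^{-\mathrm{poly}}$ over the convex set

$$\mathcal K=\{(S,t):\ S''\ge\mu_0I\text{ on }D,\ \ \Phi(S)\le t\le M_0\}.$$

Return $S$.

The analysis uses two known results.

(a) Let a convex body lie in a known ball and be given by a polynomial-time weak separation oracle. Suppose that it contains a ball of radius $\gamma$, and let a linear objective be given. In time polynomial in the size of this input and in $\log(1/\gamma)$, one can find a rational point within distance $\gamma$ of the body that is nearly optimal. Its objective value exceeds by at most $\gamma$ the value at the centre of any ball of radius $\gamma$ contained in the body (Reference [23], Corollary 4.2.7).

(b) For a fixed number of variables, cylindrical algebraic decomposition decides whether a system of strict rational polynomial inequalities is solvable, and if so finds a rational solution. The time is polynomial in the number of inequalities, their degrees and the bit length of their coefficients (Reference [24], Chapter 11).

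**Theorem 4.2.** *Fix $d\ge2$ and $p\in[d,\infty]$, where $p$ is rational or infinite. For data and domains as in Theorem 4.1 and $0<\varepsilon<1$, one can compute a $C^2$ spline $S$ with rational coefficients such that*

$$S\text{ is convex on }D,\qquad S(V_i)=z_i\ \ (i=1,\dots,n),\qquad\|S''\|_p\le(1+\varepsilon)\mathcal E_p .$$

*The computation is deterministic, and the number of bit operations is polynomial in $b$ and $1/\varepsilon$.*

*Proof*

We may assume that $\varepsilon\le1/2$ and that the data are not affine. The number of cells, the degree and the bit lengths of the knots are polynomial. Step 2 is thus Gaussian elimination on a system of polynomial size. A change of size $\gamma$ in the free coefficients changes $S$ by at most $2^{\mathrm{poly}}\gamma$ in $C^2(D)$.

If $(S,t)\in\mathcal K$, then $|S|\le2^{\mathrm{poly}}$ on $D$ by (4.1) and (2.1). Every cell contains a ball of radius $2^{-\mathrm{poly}}$, so the coefficients of $S$ are at most $2^{\mathrm{poly}}$. Hence $\mathcal K$ lies in a ball of radius $2^{\mathrm{poly}}$ about the origin.

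Let $S^*$ be the spline of Theorem 4.1. Since $S^{*\prime\prime}\ge2\mu_0I$, the set $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}}$ about $(S^*,\Phi(S^*)+\varepsilon\mathcal E_p)$.

To separate a rational point $(S,t)$ from $\mathcal K$, ask for each cell whether

$$S''(x)[e]<\mu_0|e|^2$$

for some interior point $x$ of the cell and some $e\in R^d$. This is a system of strict polynomial inequalities in $2d$ variables, so (b) applies. A rational solution $(x,e)$ gives a linear inequality that is valid on $\mathcal K$ and violated by $S$. The function $\Phi$ is a weighted $\ell_p$-norm of polynomially many Euclidean norms of rational affine maps. Its value and a subgradient can be approximated in time polynomial in the input and in the number of required bits. Together these give a polynomial-time weak separation oracle.

By (a), Step 3 takes polynomial time. Its output interpolates the data exactly, by Step 2. For sufficiently small $\gamma=2^{-\mathrm{poly}}$, the output satisfies $S''\ge\frac12\mu_0I$ on $D$ and $\Phi(S)\le\Phi(S^*)+2\varepsilon\mathcal E_p$. Thus $S$ is convex, and (4.1) gives

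$$\|S''\|_p\le\frac{(1+\varepsilon)^2+2\varepsilon}{1-\varepsilon}\,\mathcal E_p\le(1+11\varepsilon)\mathcal E_p .$$

Running the algorithm with $\varepsilon/11$ in place of $\varepsilon$ completes the proof. ■

## 5. CONCLUDING REMARKS

Take $d=p=2$ and let $D$ be the convex hull of the sites. For strictly convex rational data, Theorem 4.2 gives in polynomial time a convex interpolating surface whose bending energy

$$\int_D\big(S_{xx}^2+2S_{xy}^2+S_{yy}^2\big)\,dx\,dy$$

is minimal up to any prescribed relative error. This is the surface counterpart of the network problem of References [2, 3]. The spline space does not depend on $p$, and it depends on the values $z_i$ only through their bit length. In particular, the ridges of the solution need not be located in advance.

The exponents of our polynomial bounds are large and grow with $d$. Algorithm 4.1 establishes the complexity bound; it has not been implemented and is not proposed for practical use.

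The assumption $p\ge d$ enters in (2.1) and, more seriously, in Lemma 3.3, where it makes the integral of $t^{-d/p}$ diverge at most logarithmically. The range $1<p<d$, non-convex domains and data that are not strictly convex are not covered by our results.

## REFERENCES

1. Nielson GM. A method for interpolating scattered data based upon a minimum norm network. *Mathematics of Computation* 1983; **40**:253–271.
2. Andersson L-E, Elfving T, Iliev G, Vlachkova K. Interpolation of convex scattered data in $R^3$ based upon an edge convex minimum norm network. *Journal of Approximation Theory* 1995; **80**:299–320.
3. Vlachkova K. A Newton-type algorithm for solving an extremal constrained interpolation problem. *Numerical Linear Algebra with Applications* 2000; **7**:133–146.
4. Vlachkova K. Edge convex smooth interpolation curve networks with minimum $L_\infty$-norm of the second derivative. arXiv:2212.11981, 2022.
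5. Dahmen W, Micchelli CA. Convexity of multivariate Bernstein polynomials and box spline surfaces. *Studia Scientiarum Mathematicarum Hungarica* 1988; **23**:265–287.
6. Carnicer JM. Multivariate convexity preserving interpolation by smooth functions. *Advances in Computational Mathematics* 1995; **3**:395–404.
7. Lai M-J. Convex preserving scattered data interpolation using bivariate $C^1$ cubic splines. *Journal of Computational and Applied Mathematics* 2000; **119**:249–258.
8. Carlier G, Lachand-Robert T, Maury B. A numerical approach to variational problems subject to convexity constraint. *Numerische Mathematik* 2001; **88**:299–318.
9. Aguilera NE, Morin P. On convex functions and the finite element method. *SIAM Journal on Numerical Analysis* 2009; **47**:3139–3157.
10. Mérigot Q, Oudet É. Handling convexity-like constraints in variational problems. *SIAM Journal on Numerical Analysis* 2014; **52**:2466–2487.
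11. Choné P, Le Meur HVJ. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numerical Functional Analysis and Optimization* 2001; **22**:529–547.
12. Taylor AB, Hendrickx JM, Glineur F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 2017; **161**:307–345.
13. Azagra D, Mudarra C. Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proceedings of the London Mathematical Society* 2017; **114**:133–158.
14. Drori Y. On the properties of convex functions over open sets. *Journal of Convex Analysis* 2020; **27**.
15. Fefferman C. The $C^m$ norm of a function with prescribed jets II. *Revista Matemática Iberoamericana* 2009; **25**:275–421.
16. Fefferman C, Israel A, Luli GK. Fitting a Sobolev function to data I. *Revista Matemática Iberoamericana* 2016; **32**:275–376.
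17. Ewald G, Larman DG, Rogers CA. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 1970; **17**:1–20.
18. Hörmander L. *The Analysis of Linear Partial Differential Operators I*. Springer: Berlin, 1983.
19. Guo B, Babuška I. The $h$-$p$ version of the finite element method. Part 1: The basic approximation results. *Computational Mechanics* 1986; **1**:21–41.
20. Billera LJ, Sturmfels B. Fiber polytopes. *Annals of Mathematics* 1992; **135**:527–549.
21. Carnicer JM, Floater MS. Piecewise linear interpolants to Lagrange and Hermite convex scattered data. *Numerical Algorithms* 1996; **13**:345–364.
22. Schrijver A. *Theory of Linear and Integer Programming*. Wiley: Chichester, 1986.
23. Grötschel M, Lovász L, Schrijver A. *Geometric Algorithms and Combinatorial Optimization*. Springer: Berlin, 1988.
24. Basu S, Pollack R, Roy M-F. *Algorithms in Real Algebraic Geometry* (2nd edn). Springer: Berlin, 2006.
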